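# Minimax Learning of Extreme Conditional Quantiles in the Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conditional quantile estimation in a reproducing kernel Hilbert space (RKHS) when the level $\tau$ may tend to zero with the sample size $N$. We assume polynomial eigenvalue decay, a source condition and a local growth condition on the conditional distribution function. Under these assumptions we determine the minimax risk jointly in $N$, $\tau$, the tail scale and the size of the target. The rate is exact, except for logarithmic factors in a high-signal regime governed by the sup-norm embedding of the space. Tikhonov-regularized quantile regression attains the rate up to an explicit threshold. This threshold is sharp for periodic smoothing splines: under uniform errors there is a range of levels at which every deterministic choice of the penalty is polynomially suboptimal, while a reweighted min–max estimator remains optimal. Finally, for Pareto-type tails with a covariate-dependent index and a second-order condition, we obtain the minimax rate, logarithms included, for quantiles beyond the range of the data.

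## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is often used because the tail of the response is the object of interest. Its RKHS theory, however, concerns a fixed level $\tau$ (Li et al., 2007; Steinwart and Christmann, 2011; Lian, 2022; Wang and Feng, 2024). Lian (2022) proved the optimal fixed-level rate under a source condition. He closed by observing that extreme levels had no RKHS theory even on a single machine, and that the role of the conditional density in the rate had not been made explicit.

Extreme levels have been studied for linear models (Chernozhukov, 2005; Wang et al., 2012), local smoothers (Daouia et al., 2013) and B-splines (Yoshida, 2021); see Engelke et al. (2026) for a survey. Leroux et al. (2026) analyze a kernel method for extreme *covariates*, which is a different problem. We are not aware of earlier RKHS minimax results for a vanishing level.

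There are two obstacles. First, the quantile loss has Lipschitz constant of order one but curvature of order $\tau$. The usual contraction argument therefore treats the effective sample size as $N\tau^2$, whereas it should be $k=N\tau$. We resolve this by replacing the loss with a distribution-free minorant whose Lipschitz constant is random and usually small. Second, the expected loss is guaranteed to grow quadratically only within the tail scale $\sigma$, which can be far smaller than the size $R$ of the target. This obstacle turns out to be a defect of the estimator itself.

To describe the results, take a Sobolev-type kernel with eigenvalues of order $j^{-\alpha}$ and source exponent $r$. Put $a=(2r+1)\alpha$ and $d=(R^2k/\sigma^2)^{1/(a+1)}$.

- If $1\le d\lesssim\sqrt k$, the minimax squared error is of order $\sigma^2d/k$, and regularized quantile regression attains it.
- If $\sqrt k\ll d\ll k/\log^3k$, the minimax rate is unchanged. Periodic quantile smoothing splines (with $\tau\le1/8$) miss it for every deterministic penalty, and a new estimator attains it.
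- For larger $d$, the minimax rate is $R^2k^{-a}$ up to logarithms.

For general bounded kernels, the boundaries and the last rate depend on a sup-norm exponent. When the tail is of Pareto type, we also show that two successive kernel quantile regressions extrapolate optimally to levels below $1/N$.

Section 2 states and proves these results. Section 3 works them out for standard tails, and Section 4 concludes. The lemmas are proved in the Appendix.

## 2 Extreme conditional quantile estimation in the RKHS

Let $(x_i,y_i)$, $i=1,\dots,N$, be i.i.d., with conditional distribution function $F(\cdot|x)$ and conditional quantiles $Q_u(x)$. We treat the lower tail, $0<\tau\le1/2$, and write $k=N\tau$. We may represent $y_i=Q_{U_i}(x_i)$ with $U_i$ uniform on $(0,1)$ and independent of $x_i$. Then $y_i\le z$ exactly when $U_i\le F(z|x_i)$.

Let $\mathcal H$ be a separable RKHS with a measurable kernel satisfying $K(x,x)\le1$, and let $\|\cdot\|$ be the $L^2$ norm for the law of $x$. The integral operator $\mathcal L$ has eigenvalues $s_1\ge s_2\ge\cdots$ and $L^2$-orthonormal eigenfunctions $\phi_j$. For $\lambda>0$ put $\|h\|_\lambda^2=\|h\|^2+\lambda\|h\|_{\mathcal H}^2$. We use the following assumptions.

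**(A1)** For some $\alpha>1$ and $\mu\in[1/\alpha,1]$, we have $s_j\le C_0j^{-\alpha}$ and $\|f\|_\infty\le C_0\|f\|^{1-\mu}\|f\|_{\mathcal H}^{\mu}$ for all $f\in\mathcal H$.

**(A2)** $f_0\in\mathcal F(R):=\{\mathcal L^rg:\|g\|_{\mathcal H}\le R\}$ for some $r\in[0,1/2]$.

**(A3)** There are $\sigma>0$ and a function $b(x)\in[0,1]$ such that, with $\omega(x,t)=\min\{t/\sigma-b(x),1/2\}$,
$$F(f_0(x)+t|x)\ge\tau(1+\omega(x,t)),\qquad F(f_0(x)-t|x)\le\tau(1-\omega(x,t))\qquad\text{for all }t>0.$$

The sup-norm inequality is automatic for $\mu=1$. Sobolev spaces have $\mu=1/\alpha$.

The main case of (A3) is $b=0$, in which $f_0=Q_\tau$. It holds with $\sigma=\tau/\gamma$ if the conditional density is at least $\gamma$ between $Q_{\tau/2}$ and $Q_{3\tau/2}$. No moments, upper density bound or smoothness of the density are needed. A nonzero $b$ allows $f_0$ to be an approximate quantile, which is needed for extrapolation.

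Constants $C,c>0$ depend only on $\alpha,r,\mu,C_0$ and on quantities declared fixed. In Theorems 1–4 they do not depend on $N,\tau,\sigma,R$ or $\lambda$.

With $\rho_\tau(t)=t(\tau-I\{t\le0\})$, the regularized quantile estimator is
$$\widehat f=\arg\min_{f\in\mathcal H}\ \frac1k\sum_{i=1}^N\rho_\tau(y_i-f(x_i))+\frac\lambda\sigma\|f\|_{\mathcal H}^2. \tag{1}$$
The factors $k$ and $\sigma$ only reparametrize the penalty. Define
$$a=(2r+1)\alpha,\qquad d=\Big(\frac{R^2k}{\sigma^2}\Big)^{\frac1{a+1}},\qquad \varepsilon^2=R^2\lambda^{2r+1}+\sigma^2\Big(\frac{\lambda^{-1/\alpha}}k+\|b\|^2\Big).$$
When $b=0$ and $\lambda=d^{-\alpha}$, we have $\varepsilon^2=2\sigma^2d/k$. If moreover $\sigma=\tau/\gamma$, then
$$\frac{\sigma^2d}{k}=R^{\frac2{a+1}}\Big(\frac{\tau}{N\gamma^2}\Big)^{\frac a{a+1}},$$
which shows how the level and the density enter.

**Theorem 1** *Assume (A1)–(A3) and fix $M,\kappa\ge1$. If $\lambda\le1$ and $\lambda^{-\mu}\varepsilon^2\le M\sigma^2$, then $E\|\widehat f-f_0\|_\lambda^\kappa\le C\varepsilon^\kappa$. In particular, if $b=0$, $d\ge1$ and $d^{1+\alpha\mu}\le Mk$, then $\lambda=d^{-\alpha}$ gives*
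$$E\|\widehat f-f_0\|^2\le C\sigma^2d/k .$$

Dividing the responses by $\sigma$ replaces $(\sigma,R)$ with $(1,R/\sigma)$. We therefore take $\sigma=1$ in the proofs of Theorems 1–4 and in their lemmas.

We first construct the minorant. With $e=y-f_0(x)$,
$$\rho_\tau(e-t)-\rho_\tau(e)=-\tau t+\int_0^tI\{e\le s\}\,ds .$$
By (A3), for either sign of $t$ this is at least
$$G(x,U,t):=-\tau t+m(x,U,t),\qquad m(x,U,t):=\int_0^tI\{U\le\tau(1+\operatorname{sgn}(s)\,\omega(x,|s|))\}\,ds .$$
The function $m(x,U,\cdot)$ is Lipschitz with constant $I\{U\le2\tau\}$. Since $\omega(x,s)\ge\frac12\min\{s,1\}-b(x)I\{s<2b(x)\}$,
$$\tau^{-1}E_UG(x,U,t)=\int_0^{|t|}\omega(x,s)\,ds\ \ge\ \frac{t^2}{4(1+|t|)}-2b(x)^2. \tag{2}$$
As in Lian (2022), the inequality $\lambda^{1-2r}\mathcal L^{2r}\le\mathcal L+\lambda$ turns (A2) into
$$\lambda|\langle f_0,h\rangle_{\mathcal H}|\le R\lambda^{r+1/2}\|h\|_\lambda. \tag{3}$$
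The proof of Theorem 1 uses (A2) only through (3). Below, $P_N$ and $P$ denote the empirical and true laws of $(x,U)$.

**Lemma 1** *Fix $M,\kappa\ge1$ and suppose that $\lambda\le1$ and $\lambda^{-\mu}\le Mk$. For $u>0$ let*
$$\zeta_u=\frac1{\tau u}\sup_{\|h\|_\lambda\le u}|(P_N-P)G(x,U,h(x))| .$$
*Then $E\zeta_u^\kappa\le C(\lambda^{-1/\alpha}/k)^{\kappa/2}$.*

**Proof of Theorem 1.** Let $u=t\varepsilon$ with $t\ge1$, and suppose $\|\widehat f-f_0\|_\lambda\ge u$. By convexity there is $h$ with $\|h\|_\lambda=u$ such that the objective in (1) is no larger at $f_0+h$ than at $f_0$. By (2), (3) and $\|b\|\le\varepsilon\le u$,
$$\frac{\|h\|^2}{4(1+\|h\|_\infty)}+\lambda\|h\|_{\mathcal H}^2\le u\zeta_u+2\varepsilon u+2\|b\|^2\le zu^2,\qquad z:=\frac{\zeta_u+4\varepsilon}{u}.$$
This gives both $1\le4z(1+\|h\|_\infty)$ and $\|h\|_{\mathcal H}\le u\sqrt{z/\lambda}$. By (A1) and the hypothesis,
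$$\|h\|_\infty\le C_0u\lambda^{-\mu/2}z^{\mu/2}\le Ctz^{\mu/2}.$$
Hence $1\le4z+Ctz^{1+\mu/2}$, so that $z\ge ct^{-2/(2+\mu)}$. We have shown that
$$\Pr(\|\widehat f-f_0\|_\lambda\ge t\varepsilon)\le \Pr\big(\zeta_u\ge(ct^{\mu/(2+\mu)}-4)\varepsilon\big).$$
The hypothesis implies $\lambda^{-\mu}\le Mk$, so Lemma 1 applies with any moment order. The right side thus decays faster than every power of $t$, and integration over $t$ finishes the proof. $\square$

The restriction in Theorem 1 comes from the denominator $1+|t|$ in (2). To cancel it, we weight each comparison of two candidates by their pointwise distance:
$$T(f,g)=\frac1k\sum_{i=1}^N\Big(1+\frac{|f(x_i)-g(x_i)|}\sigma\Big)\big\{\rho_\tau(y_i-f(x_i))-\rho_\tau(y_i-g(x_i))\big\}+\frac\lambda\sigma\big(\|f\|_{\mathcal H}^2-\|g\|_{\mathcal H}^2\big),$$
$$\check f\in\arg\min_{\|f\|_{\mathcal H}\le R}\ \sup_{\|g\|_{\mathcal H}\le R}T(f,g). \tag{4}$$
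The minimum exists by weak compactness and lower semicontinuity. Estimation through antisymmetric comparisons appears in Audibert and Catoni (2011) and Baraud et al. (2017). Those authors damp large differences, whereas here they are amplified.

**Theorem 2** *Assume (A1)–(A3). There is $C_1\ge1$ such that $E\|\check f-f_0\|^2\le C\varepsilon^2$ whenever $\lambda\le1$, $k\ge21$ and $k\ge C_1\lambda^{-\mu}\log^3k$. In particular, if $b=0$, $d\ge1$ and $k$ exceeds a constant, then $\lambda=\max\{d^{-\alpha},(C_1k^{-1}\log^3k)^{1/\mu}\}$ gives*
$$E\|\check f-f_0\|^2\le C\Big\{\frac{\sigma^2d}k+R^2\Big(\frac{\log^3k}k\Big)^{\frac{2r+1}\mu}\Big\}.$$

The weights produce an empirical process of quadratic growth, which the next lemma controls.

**Lemma 2** *Fix $\eta,A>0$. Let $w\in(0,1]$ and $n=Nw\ge3$. Suppose $\varphi(x,U,0)=0$ and*
$$|\varphi(x,U,t)-\varphi(x,U,t')|\le I\{U\le w\}(|t|+|t'|)|t-t'| .$$
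*If $\lambda\le1$ and $n\ge C_1\lambda^{-\mu}\log^3n$ with $C_1$ large enough, then for each $u>0$, with probability at least $1-n^{-A}$,*
$$\sup_{\|h\|_\lambda\le u}|(P_N-P)\varphi(x,U,h(x))|\le\eta wu^2 .$$

**Sketch of Proof of Theorem 2.** We show that $T(f,f_0)$ grows quadratically in $\|f-f_0\|_\lambda$, however large $\|f-f_0\|_\infty$ is. By antisymmetry, the same bound shows that no candidate beats $f_0$ by much.

**Proof of Theorem 2.** Since $\|\mathcal L\|\le1$, we have $\|f_0\|_{\mathcal H}\le R$. For $\|f\|_{\mathcal H}\le R$ put $h=f-f_0$, so that $\|h\|_\lambda\le3R$. The weights are positive, so the minorant and (3) give
$$T(f,f_0)\ge\tau^{-1}P_N\{(1+|h|)G(x,U,h)\}+\lambda\|h\|_{\mathcal H}^2-2\varepsilon\|h\|_\lambda .$$
By (2) and $2b^2|t|\le t^2/8+8b^2$,
$$\tau^{-1}P\{(1+|h|)G(x,U,h)\}\ge\|h\|^2/8-10\|b\|^2 .$$

To control the fluctuations, use the radii $u_j=2^j\varepsilon$, $j\ge0$, stopping at the first that exceeds $3R$. Because $\varepsilon\ge R\lambda\ge Rk^{-\alpha}$, there are at most $C\log k$ of them. Set $\eta=1/256$ and $A=2\alpha+1$.

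Write $|t|G=-\tau t|t|+|t|m$. Lemma 2 applies to $t|t|$ with $w=1$ and to $|t|m$ with $w=2\tau$, since $n/\log^3n$ increases for $n\ge21$. Outside an event of probability $Ck^{-2\alpha}$, we obtain
$$\sup_{\|h\|_\lambda\le u_j}\tau^{-1}|(P_N-P)\{|h|G(x,U,h)\}|\le3\eta u_j^2\qquad\text{for all }j. \tag{5}$$
For the unweighted part let $\Gamma=\sum_j(u_j\zeta_{u_j}-\eta u_j^2)_+$. Lemma 1 gives
$$E\Gamma\le\sum_j\frac{E\zeta_{u_j}^4}{\eta^3u_j^2}\le C\varepsilon^2 .$$

The first radius with $u_j\ge\|h\|_\lambda$ satisfies $u_j^2\le4\|h\|_\lambda^2+\varepsilon^2$. On the event (5), the total fluctuation is therefore at most
$$4\eta u_j^2+\Gamma\le\|h\|_\lambda^2/16+\varepsilon^2+\Gamma .$$
Consequently, for all $f$ in the ball,
$$T(f,f_0)\ge\tfrac1{32}\|f-f_0\|_\lambda^2-\Gamma',\qquad\Gamma':=\Gamma+C\varepsilon^2 .$$
By the definition of $\check f$ and antisymmetry,
$$\tfrac1{32}\|\check f-f_0\|_\lambda^2-\Gamma'\le T(\check f,f_0)\le\sup_gT(f_0,g)=-\inf_gT(g,f_0)\le\Gamma' .$$
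The exceptional event contributes at most $CR^2k^{-2\alpha}\le C\varepsilon^2$ to the risk. $\square$

Both terms in Theorem 2 are necessary, apart from the logarithm. For a given kernel and covariate law, let $\mathfrak R=\inf_{\widetilde f}\sup E\|\widetilde f-f_0\|^2$. The infimum is over all estimators, and the supremum is over all conditional laws satisfying (A2) and (A3) with $b=0$.

**Theorem 3** *Suppose $s_j\ge c_0j^{-\alpha}$ for a fixed $c_0>0$, and let $k,d\ge1$. Then*
$$\mathfrak R\ge c\{\sigma^2d/k+R^2k^{-a}\}.$$
*For each $\mu\in(1/\alpha,1]$ there is a kernel on $[0,1]$ with uniform covariates that satisfies (A1), has $s_j\asymp j^{-\alpha}$, and has*
$$\mathfrak R\ge c\{\sigma^2d/k+R^2k^{-(2r+1)/\mu}\}.$$

**Proof of Theorem 3.** We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7). Consider the targets $\theta\sum_{j\le J}v_jφ_j$, $v\in\{\pm1\}^J$. If the sample laws for neighbouring $v$ satisfy $\int(\sqrt{dP_v}-\sqrt{dP_{v'}})^2\le1/4$, then every estimator has maximal risk at least $J\theta^2/4$.

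*The first term.* Let $\chi$ rise linearly from 0 to 1 over length one, equal 1 over length $1/\tau-2/3$, and fall linearly to 0 over length one. Then $\tau\chi^2$ is a density, and we shift it to have $\tau$-quantile zero. Its flat part covers the levels $[\tau/2,3\tau/2]$, so errors with this density satisfy (A3). A shift by $t$ has squared Hellinger distance at most $\tau t^2\int\chi'^2=2\tau t^2$.

Take $J=\lfloor d\rfloor$ and $\theta^2=c/k$. For small $c$, we have $\sum_{j\le J}\theta^2s_j^{-(2r+1)}\le C\theta^2J^{a+1}\le R^2$, which is (A2). Neighbouring sample laws have squared distance at most $8k\theta^2\le1/4$. Thus $\mathfrak R\ge cd/k$.

*The second term.* Let $y=f_0(x)$ when $\tau/2<U\le3\tau/2$, let $y=-2R$ for smaller $U$, and let $y=2R$ for larger $U$. Assumption (A3) holds. The data reveal exact values of $f_0$ at $k$ points on average, and nothing else about it.

Put $J=\lceil2k\rceil$ and $f_0=Rs_J^{r+1/2}\sum_{j\le J}v_j\phi_j$, with $v$ uniform on the unit sphere. Given all $(x_i,U_i)$, the data depend on $v$ only through a projection of expected rank at most $k$. The complementary component has conditional mean zero. The Bayes risk is therefore at least $R^2s_J^{2r+1}(1-k/J)\ge cR^2k^{-a}$.

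For $\mu>1/\alpha$, partition $[0,1]$ into sets $A_j$ of measure $c'j^{-\alpha\mu}$, and set $\phi_j=I_{A_j}/|A_j|^{1/2}$ and $s_j=c'j^{-\alpha}$. Then $K(x,x)\le1$. For $f=\sum f_j\phi_j$ and $x\in A_j$,
$$|f(x)|\le C|f_j|s_j^{-\mu/2}\le C\|f\|^{1-\mu}\|f\|_{\mathcal H}^\mu ,$$
so (A1) holds. Choose the first $j$ with $k|A_j|\le1/2$ and consider $f_0=\pm Rs_j^{r+1/2}\phi_j$, with the same responses as above. With probability at least $1/2$ the two targets generate identical data. Hence $\mathfrak R\ge cR^2s_j^{2r+1}\ge cR^2k^{-(2r+1)/\mu}$. $\square$

We next show that the restriction in Theorem 1 cannot be removed. Let $x$ be uniform on the circle $[0,1)$, let $\alpha$ be an even integer, and take the periodic spline kernel
$$K(x,x')=c_\alpha\sum_{l\in\mathbb Z}\max\{1,|l|\}^{-\alpha}e^{2\pi il(x-x')},\qquad K(x,x)=1. \tag{6}$$
It satisfies (A1) with $\mu=1/\alpha$, so Theorem 1 covers $d^2\lesssim k$. Consider the uniform error model
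$$y=f_0(x)+(\sigma/\tau)(U-\tau), \tag{7}$$
which satisfies (A3) with $b=0$.

**Theorem 4** *In the setting (6)–(7), let $\tau\le1/8$ and $\sqrt k\le d\le k$. Put $\nu=\alpha(1-2r)+1$ and $\vartheta=a/(2\alpha a+\nu)$. Then the estimator (1) satisfies*
$$\inf_{\lambda>0}\ \sup_{f_0\in\mathcal F(R)}E\|\widehat f-f_0\|^2\ \ge\ c\,\frac{\sigma^2d}k\,\min\Big\{\Big(\frac{d^2}k\Big)^{\vartheta},\ \frac kd\Big\}.$$

**Lemma 3** *In the setting (6)–(7), let $f_0=0$, $\sigma=1$, $\tau\le1/8$ and $k\ge1$. For every $\lambda\le1$, we have $E\|\widehat f\|^2\ge c\min\{1,\lambda^{-1/\alpha}/k\}$.*

**Sketch of Proof of Theorem 4.** In the optimality condition, an observation above the fit has coefficient $\tau$, however far above it lies. A narrow peak of $f_0$ is therefore flattened unless $\lambda$ is very small. For such $\lambda$, Lemma 3 makes the stochastic error too large.

**Proof of Theorem 4.** The optimality condition is $2\lambda\widehat f=k^{-1}\sum_ia_iK(x_i,\cdot)$ with $a_i\in[\tau-1,\tau]$. Let
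$$v(x)=\sum_{|l|<J}(1-|l|/J)e^{2\pi ilx}$$
be the Fejér kernel, which is nonnegative and has integral one. Then $2\lambda\langle\widehat f,v\rangle_{\mathcal H}\le P_Nv$, and so $\langle E\widehat f,v\rangle_{\mathcal H}\le1/(2\lambda)$.

Take $f_0=R\mathcal L^{2r}v/\|\mathcal L^rv\|_{\mathcal H}\in\mathcal F(R)$. The Fourier coefficients of $v$ give
$$\langle f_0,v\rangle_{\mathcal H}=R\|\mathcal L^rv\|_{\mathcal H}\ge cRJ^{\nu/2},\qquad|\langle h,v\rangle_{\mathcal H}|\le CJ^{\alpha+1/2}\|h\|\quad(h\in\mathcal H).$$
Since $\nu/2-\alpha-1/2=-a/2$, there is a constant $C_2\ge1$ such that
$$\|E\widehat f-f_0\|^2\ge cR^2J^{-a}\qquad\text{whenever}\qquad R^2\lambda^2J^\nu\ge C_2. \tag{8}$$

Set $t=(d^2/k)^\vartheta\in[1,d]$ and $J=\lceil C_2dt^{-1/a}\rceil$. Recall that $R^2=d^{a+1}/k$. If $\lambda\ge(td)^{-\alpha}$, then
$$R^2\lambda^2J^\nu\ge C_2\,(d^2/k)\,t^{-2\alpha-\nu/a}=C_2 ,$$
and (8) gives risk at least $cR^2d^{-a}t=ctd/k$. If $\lambda<(td)^{-\alpha}$, Lemma 3 gives risk at least $c\min\{1,td/k\}$ at $f_0=0$. $\square$

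**Remark 1** *The linear growth of the expected quantile loss is the reason that risk bounds are often stated in a Huber-type loss, as in Padilla and Chatterjee (2022). Theorem 4 shows that it can cost a polynomial factor in $L^2$. The cause is a large ratio $R/\sigma$. This may occur at a fixed level with small noise, and it arises naturally at extreme levels of a short-tailed distribution.*

Finally, we turn to levels $p\le1/N$, where a model for the tail is needed. We use a conditional form of the second-order model of Hall and Welsh (1984). From now on, $R$, $\beta>0$, $u_0\in(0,1/2]$ and $0<\xi_-<\xi_+$ are fixed.

**(A4)** There are $\psi,\xi\in\mathcal F(R)$ with $\xi_-\le\xi\le\xi_+$, and a function $D$ with $\|D\|\le1$, such that
$$\big|u^{-1}F(\psi(x)+\xi(x)\log u\,|\,x)-1\big|\le\min\{D(x)u^\beta,\,1/20\},\qquad0<u\le u_0 .$$

This says that $Y=e^{-y}$ has a Pareto-type upper tail with index $\xi(x)$. Errors in $Q_p$ are errors in the logarithm of the upper quantile of $Y$. The remainder in (A4) need not be smooth in $x$. Put
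$$\tau=(N^a\log^2N)^{-\frac1{2\beta(a+1)+a}},\qquad\delta_N=\tau^\beta,\qquad\ell=\log(1/\tau),\qquad k=N\tau .$$
Split the sample into halves, and use (1) twice with $\sigma=2\xi_+$, each time normalizing the loss by the level and sample size in use.

1. On the first half, compute $\widehat f$ at level $\tau$ with $\lambda_1=(k\ell^2)^{-\alpha/(a+1)}$.
2. On the second half, keep the observations with $y_i\le\widehat f(x_i)$. From their responses $y_i'=y_i-(1+2/\ell)\widehat f(x_i)$, compute $\widehat g$ at level $e^{-2}$ with $\lambda_2=(k/\ell^2)^{-\alpha/(a+1)}$. Set $\widehat g=0$ if none is kept.
3. Let $\widehat\xi$ be $-\widehat g/2-\widehat f/\ell$ truncated to $[\xi_-,\xi_+]$, and set $\widehat Q_p=\widehat f+\widehat\xi\log(p/\tau)$.

Step 3 is the extrapolation of Weissman (1978). The correction $2\widehat f/\ell$ in Step 2 removes most of the variation of $\xi$ before it is estimated, which gains a logarithmic factor.

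**Theorem 5** *Assume (A1), (A4) and $\mu<2r+1$. For all large $N$ and all $0<p\le\tau$,*
$$E\|\widehat\xi-\xi\|^2\le C\delta_N^2,\qquad E\|\widehat Q_p-Q_p\|^2\le C\delta_N^2\log^2(1/p).$$
*Suppose also that $s_j\ge c_0j^{-\alpha}$, that $\xi_-<1<\xi_+$, and that the constant function 1 lies in $\mathcal F(R/2)$. Then the minimax risk over (A4) is at least $c\delta_N^2$ for $\xi$, and at least $c\delta_N^2\log^2(1/p)$ for $Q_p$ whenever $p\le1/N$.*

The condition $\mu<2r+1$ excludes only the pair $(\mu,r)=(1,0)$.

**Lemma 4** *Let $\tau\le1/2$ be any level. Suppose that $|\tau^{-1}e^{-s/\xi(x)}F(f_0(x)+s|x)-1|\le\eta(x)\le1/4$ for $|s|\le\xi(x)$, where $0<\xi\le\xi_+$. Then (A3) holds with $\sigma=2\xi_+$ and $b=2\eta$.*

**Proof of Theorem 5.** Note that $\ell\asymp\log N$, that $k\ge N^c$, and that $\delta_N^2\asymp\ell^{-2/(a+1)}k^{-a/(a+1)}$.

*The first regression.* Let $f_0=\psi-\ell\xi\in\mathcal F((1+\ell)R)$ and $\eta=\min\{D(e\tau)^\beta,1/20\}$. Lemma 4 gives (A3) with $\|b\|\le C\delta_N$. The corresponding value of $\varepsilon$ satisfies
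$$\varepsilon_1^2\asymp\ell^{2/(a+1)}k^{-a/(a+1)}\le C\ell^2\delta_N^2,\qquad\lambda_1^{-\mu}\varepsilon_1^2\le N^{-c},$$
where we used $a>1$ and $a>\alpha\mu$. By Theorem 1, $E\|\widehat f-f_0\|^2\le C\ell^2\delta_N^2$. Applied with a high moment, it also shows that the event
$$\mathcal E=\{C_0\lambda_1^{-\mu/2}\|\widehat f-f_0\|_{\lambda_1}\le\xi_-\}$$
fails with probability at most $C\delta_N^2$. On $\mathcal E$, (A1) shows that $w=(\widehat f-f_0)/\xi$ satisfies $\|w\|_\infty\le1$.

*The second regression.* Condition on the first half and assume $\mathcal E$. An observation at $x$ is kept with probability $F(\widehat f(x)|x)\asymp\tau$. Hence the number $n$ kept is at least $ck$, except with probability $e^{-ck}$.

Given $n$, the kept observations are i.i.d. Their covariate law has a density bounded above and below with respect to the original law. The two $L^2$ norms are thus equivalent, and the two sequences of eigenvalues are comparable by the min–max principle. So (A1) and (3) persist up to constants.

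Put $g_0=-2\psi/\ell\in\mathcal F(2R/\ell)$. The inequality $y'\le g_0+s$ is the same as $y-\widehat f\le\xi(-2+2w/\ell)+s$. The right side is nonpositive when $|s|\le\xi$ and $\ell\ge2$. For these $s$, (A4) gives
$$\Pr(y'\le g_0+s\mid x,\text{kept})=e^{-2}e^{s/\xi}\cdot e^{2w/\ell}\,\frac{1+\eta_1}{1+\eta_2},\qquad|\eta_1|,|\eta_2|\le\eta .$$
For large $N$, the factor after the dot differs from one by at most $\min\{C(\eta+|w|/\ell),1/4\}$. Lemma 4 applies at level $e^{-2}$. For $n\ge ck$, the resulting value of $\varepsilon$ satisfies
$$\varepsilon_2^2\le C\big(\delta_N^2+\|\widehat f-f_0\|^2/\ell^2\big).$$
Since $\lambda_2\ge\lambda_1$, we have $\lambda_2^{-\mu}\varepsilon_2^2\le C$ on $\mathcal E$. Theorem 1 bounds the conditional mean of $\|\widehat g-g_0\|^2$ by $C\varepsilon_2^2$.

Now $\xi=-g_0/2-f_0/\ell$, and $\widehat\xi$ is bounded on the exceptional events. It follows that $E\|\widehat\xi-\xi\|^2\le C\delta_N^2$. For $p\le\tau$, (A4) gives $|Q_p-f_0-\xi\log(p/\tau)|\le2\xi\eta$. Together with $\ell\le\log(1/p)$, this proves the second upper bound.

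*The lower bounds.* As in Hall and Welsh (1984), we perturb only the tail. Let $h=\theta\sum_{j\le J}v_j\phi_j$ with $v\in\{\pm1\}^J$, $J=\lfloor(k/\ell^2)^{1/(a+1)}\rfloor$ and $\theta^2=c_1/k$. Define
$$Q_u(x)=\log u+h(x)\log(u/\tau)\,I\{u\le\tau\}.$$
We have $h\in\mathcal F(C\sqrt{c_1}/\ell)$, hence $\|h\|_\infty\le C\sqrt{c_1}/\ell$, and $\|h\|^2\asymp c_1\delta_N^2$.

Take $\xi=1+h$ and $\psi=\ell h$. The left side of (A4) vanishes for $u\le\tau$. For $\tau<u\le u_0$ and small $c_1$, it equals
$$|(u/\tau)^{h}-1|\le2|h|\log(u/\tau)\le\min\{2|h|\ell,\ 2\beta^{-1}|h|\tau^{-\beta}u^\beta\}.$$
Thus (A4) holds with $D=2|h|/(\beta\delta_N)$ once $c_1$ is small enough.

Two such models differ only on a set of conditional probability $\tau$, on which $\log\tau-y$ is exponential with mean $1+h(x)$. Neighbouring sample laws therefore have squared Hellinger distance at most $Ck\theta^2\le1/4$. Assouad's lemma gives risk at least $J\theta^2/4\ge c\delta_N^2$ for $h$, and hence for $\xi$. Finally, for $p\le1/N$ we have $Q_p=\log p+h\log(p/\tau)$ and $\log(\tau/p)\ge c\log(1/p)$. $\square$

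## 3 Some illustrations

Consider $y=f_1(x)+f_2(x)Z$, where $f_1,f_2\in\mathcal F(1)$, $f_2>0$ and $Z$ is independent of $x$. Table 1 evaluates Theorem 1 for three tails, with $\mu=1/\alpha$ and $\ell=\log(1/\tau)$. Each rate is minimax over the class (A2)–(A3) with the listed $\sigma$ and $R$, provided $s_j\asymp j^{-\alpha}$.

Table 1: Orders of magnitude for the regularized quantile estimator.

| Lower tail of $Z$ | $\sigma$ | $R$ | Root mean squared error | Range of Theorem 1 |
|---|---|---|---|---|
| Pareto, index $\xi$ | $\tau^{-\xi}$ | $\tau^{-\xi}$ | $\tau^{-\xi}(N\tau)^{-\frac a{2a+2}}$ | $N\tau\gtrsim1$ |
| Gaussian | $\ell^{-1/2}$ | $\ell^{1/2}$ | $\ell^{\frac1{a+1}-\frac12}(N\tau)^{-\frac a{2a+2}}$ | $N\tau\gtrsim\ell^{\frac4{a-1}}$ |
| Uniform | $\tau$ | $1$ | $(\tau/N)^{\frac a{2a+2}}$ | $\tau\gtrsim N^{-\frac{a-1}{a+3}}$ |

For Pareto tails, the error relative to $\tau^{-\xi}$ vanishes as soon as $N\tau\to\infty$, however slowly. This row also holds for $\mu=1$, so it needs no sup-norm or entropy assumption.

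For errors uniform on an interval of length one, take periodic cubic splines ($\alpha=4$, $r=0$) and $R=1$. They attain the rate $(\tau/N)^{2/5}$ for $\tau\gtrsim N^{-3/7}$. If $\tau=N^{-t}$ with $3/7<t<2/3$, Theorem 4 shows that they miss this rate by a power of $N$ for every $\lambda$. The estimator (4) still attains it.

Theorem 2 also reaches the endpoint of the support. Suppose $\mu=1/\alpha$, $f_0\in\mathcal F(1)$, $y\ge f_0(x)$, and $F(f_0(x)+t|x)\ge t$ for $t\in[0,1]$. Then (A3) holds at every level with $\sigma=\tau$ and $b\equiv1$. Choosing $\tau=(N^{-1}\log^3N)^{a/(a+2)}$ and $\lambda=(C_1k^{-1}\log^3k)^\alpha$ gives root mean squared error $O(\tau)$. Up to logarithms, this is the classical boundary estimation rate for smoothness $a/2$ (Korostelev and Tsybakov, 1993).

## 4 Conclusion

Under (A1)–(A3), estimation of an extreme conditional quantile in an RKHS is governed by the effective sample size $N\tau$ and the ratio $R/\sigma$. Regularized quantile regression is optimal while this ratio is moderate, and the spline example shows that it can fail beyond the stated threshold. Under the Pareto-type model (A4), two such regressions extrapolate at the minimax rate.

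Several questions remain open. We do not know a polynomial-time algorithm for (4), although the procedures in Theorems 1 and 5 solve convex problems. All tuning parameters use the smoothness and tail parameters. A logarithmic gap remains between the second terms in Theorems 2 and 3, and we do not claim that the exponent in Theorem 4 is sharp. We have also not studied the averaging of these estimators across machines.

## Appendix: Proof of Lemmas

In the inner product associated with $\|\cdot\|_\lambda$, evaluation at $x$ is represented by $K_x^\lambda=(\mathcal L+\lambda)^{-1}K(x,\cdot)$. Assumption (A1) gives
$$\|K_x^\lambda\|_\lambda^2\le q:=C_0^2\lambda^{-\mu},\qquad E\|K_x^\lambda\|_\lambda^2=\sum_j\frac{s_j}{s_j+\lambda}\le C\lambda^{-1/\alpha}.$$
We write $\varsigma_i$ for independent Rademacher variables.

**Proof of Lemma 1.** We may assume $\kappa\ge2$. The function $G(x_i,U_i,\cdot)$ vanishes at zero and is Lipschitz with constant $B_i=\tau+I\{U_i\le2\tau\}$. This constant is independent of $x_i$ and has $EB_i^2\le C\tau$.

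Symmetrize, and apply the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) conditionally on the data to the coordinates $B_ih(x_i)$. With the Kahane–Khintchine inequality, this gives
$$E\zeta_u^\kappa\le Ck^{-\kappa}E\Big\|\sum_i\varsigma_iB_iK_{x_i}^\lambda\Big\|_\lambda^\kappa\le Ck^{-\kappa}E\Big(\sum_iB_i^2\|K_{x_i}^\lambda\|_\lambda^2\Big)^{\kappa/2}.$$
The last sum has independent nonnegative terms bounded by $Cq$, and its mean is at most $Ck\lambda^{-1/\alpha}$. By Bernstein's inequality, its $L^{\kappa/2}$ norm is at most $C(k\lambda^{-1/\alpha}+q)\le Ck\lambda^{-1/\alpha}$. $\square$

**Proof of Lemma 2.** The argument follows Rudelson (1999) and Rudelson and Vershynin (2008). Let $S=\{i:U_i\le w\}$ and $V=\sup_{\|h\|_\lambda\le u}\sum_{i\in S}h(x_i)^2$. Let $Z$ be $N$ times the supremum in the statement.

Condition on the data, with $S$ nonempty, and put $|h|_S=\max_{i\in S}|h(x_i)|$. The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) bounds the log covering number of a Euclidean unit ball, at radius $t$ in any seminorm, by $C(E|g|)^2/t^2$, where $|g|$ is the seminorm of a standard Gaussian vector. Apply it in the span of the $K_{x_i}^\lambda$, $i\in S$, where $E|g|_S\le\sqrt{2q\log(2|S|)}$. It gives
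$$\log\mathcal N\big(t,\{\|h\|_\lambda\le u\},|\cdot|_S\big)\le Cqu^2t^{-2}\log(2|S|).$$

The vectors $(\varphi(x_i,U_i,h(x_i)))_{i\in S}$ for $h$ and $h'$ are at Euclidean distance at most $2\sqrt V|h-h'|_S$. Dudley's entropy bound, truncated at $t_0=u\sqrt{q/|S|}$, yields
$$E_\varsigma\sup_h\Big|\sum_i\varsigma_i\varphi(x_i,U_i,h(x_i))\Big|\le C\sqrt V\Big(t_0\sqrt{|S|}+\int_{t_0}^{2u\sqrt q}\frac{u\sqrt{q\log(2|S|)}}t\,dt\Big)\le Cu\sqrt{qV\log^3(|S|+2)} .$$
Jensen's inequality for the concave function $\log^3(t+e^2)$ gives $E\log^3(|S|+2)\le C\log^3n$. By symmetrization and Cauchy–Schwarz, $EZ\le Cu\sqrt{q\log^3n\,EV}$.

Apply this first to $\varphi=I\{U\le w\}t^2$. It gives $EV\le nu^2+Cu\sqrt{q\log^3n\,EV}$, and hence $EV\le Cnu^2$. For general $\varphi$ it follows that $EZ\le Cu^2\sqrt{nq\log^3n}$.

Finally, $|\varphi|\le qu^2$ and $NP\varphi^2\le nqu^4$. Talagrand's concentration inequality gives, with probability at least $1-n^{-A}$,
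$$Z\le2EZ+Cu^2\big(\sqrt{nqA\log n}+qA\log n\big).$$
This is at most $\eta nu^2$ when $C_1$ is large. $\square$

**Proof of Lemma 3.** Here $y_i=U_i/\tau-1$, and $\widehat f$ maximizes
$$W(f)=\frac1k\sum_i\{\rho_\tau(y_i)-\rho_\tau(y_i-f(x_i))\}-\lambda\|f\|_{\mathcal H}^2 .$$

*Case 1: $\lambda^{-1/\alpha}\ge C_3k$, with $C_3$ large.* Let $v$ be a fixed smooth bump with $0\le v\le1$ and $v(0)=1$, rescaled to have support of length $1/(16k)$. Then $\|v\|_{\mathcal H}^2\le Ck^{\alpha-1}$. Set
$$f^\circ(x)=1-2\sum_{i:\,y_i\le1}v(x-x_i).$$
We have $f^\circ(x_i)\le y_i$ for every $i$. Since $\Pr(y_i\le1)=2\tau$, independence gives
$$EP_Nf^\circ\ge1-4\tau-\tfrac14\ge\tfrac14,\qquad E\|f^\circ\|_{\mathcal H}^2\le Ck^\alpha .$$
Because $\rho_\tau(y-t)=\tau(y-t)+(t-y)_+$, the inequality $W(\widehat f)\ge W(f^\circ)$ implies $P_N\widehat f\ge P_Nf^\circ-\lambda\|f^\circ\|_{\mathcal H}^2$. Thus $EP_N\widehat f\ge1/8$ once $C_3$ is large.

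The kernel (6) is a constant plus a multiple of a periodic Bernoulli polynomial. By the representer theorem, $\widehat f$ is a polynomial of degree at most $\alpha$ between neighbouring design points. Let $w_i$ be the total length of the two arcs adjacent to $x_i$. Equivalence of norms on polynomials gives $\sum_iw_i\widehat f(x_i)^2\le C\|\widehat f\|^2$.

Each $w_i$ has the Beta$(2,N-2)$ law, so $Ew_i^{-1}=N-1$. By Cauchy–Schwarz,
$$\tfrac18\le EP_N|\widehat f|\le\Big(E\sum_iw_i\widehat f(x_i)^2\Big)^{1/2}\Big(N^{-2}\sum_iEw_i^{-1}\Big)^{1/2}\le C(E\|\widehat f\|^2)^{1/2}.$$

*Case 2: $\lambda^{-1/\alpha}<C_3k$.* Use the real trigonometric basis, so that $|\phi_j|\le\sqrt2$. Put
$$\epsilon_i=\tau-I\{y_i\le0\},\qquad z_j=\frac1k\sum_i\epsilon_i\phi_j(x_i),\qquad J=\lceil\lambda^{-1/\alpha}\rceil,\qquad Z=\sum_{j\le J}z_j\phi_j .$$
Then $Ez_j^2=(1-\tau)/k$ and $\lambda\|Z\|_{\mathcal H}^2\le C\|Z\|^2$. Knight's identity reads
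$$\rho_\tau(y_i)-\rho_\tau(y_i-t)=\epsilon_it-g_i(t),\qquad g_i(t)=\int_0^t(I\{y_i\le s\}-I\{y_i\le0\})\,ds\ge0 .$$

Given all covariates and all $\epsilon_j$, the function $Z$ is fixed and $y_i$ is uniform on one side of zero. The conditional mean of $g_i(t)$ is then at most $|\epsilon_i|t^2$. Observation $i$ contributes at most $2J/k$ in absolute value to $Z(x_i)$, and the rest of $Z$ is independent of it. Therefore
$$\frac1k\sum_iE|\epsilon_i|Z(x_i)^2\le C\Big(\frac Jk+\frac{J^2}{k^2}\Big)\le C\frac Jk .$$
For a small constant $t>0$, it follows that
$$EW(\widehat f)\ge EW(tZ)\ge(t/2-Ct^2)J/k\ge cJ/k .$$

For an upper bound, drop the nonnegative terms $g_i$ and split the Fourier expansion of $\widehat f$ at $LJ$, where $L$ is an integer:
$$W(\widehat f)\le\Big(\sum_{j\le LJ}z_j^2\Big)^{1/2}\|\widehat f\|+\sum_{j>LJ}\frac{s_jz_j^2}{4\lambda}.$$
Taking expectations gives
$$cJ/k\le(LJ/k)^{1/2}(E\|\widehat f\|^2)^{1/2}+CL^{1-\alpha}J/k .$$
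A sufficiently large constant $L$ yields $E\|\widehat f\|^2\ge cJ/k$. $\square$
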